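# The Poisson-Algebraic Depth Dichotomy: Logarithmic-depth simulation of analytic integrable systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel scans promise to reduce the latency of a $T$-step Hamiltonian simulation to $O(\log T)$. Two questions stand in the way: (i) which algebras of nonlinear Hamiltonians permit this, and (ii) whether it is possible in the presence of exponential instability. We answer both for Poisson algebras of analytic Hamiltonians in $n$ degrees of freedom that contain a proper function and $n$ independent functions. If the algebra is commutative, its trajectories can be computed to accuracy $\varepsilon$ by arithmetic circuits of polynomial size and depth $O(\log(T+\log(1/\varepsilon)))$. Otherwise some trajectories require depth $\Omega(T)$, whatever the size. The main step shows that the flow of an analytic integrable system is uniformly approximated by rational maps of degree polynomial in $T+\log(1/\varepsilon)$. No nondegeneracy is assumed, and separatrices and singular fibres are included. Polynomial maps need exponential degree even for a double well. The rational simulators can be made symplectic to any prescribed accuracy, and a linear program learns a simulator from trajectory data without access to the Hamiltonian or its integrals.

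## 1 Introduction

Hamiltonian integrators, classical or learned, advance one step at a time. A prefix scan (Blelloch, 1990) removes this bottleneck when the steps have short descriptions that compose associatively. Nonlinear flows have no evident descriptions of this kind. Parallel Newton methods achieve depth $O(\log^2T)$ when the largest Lyapunov exponent is negative (Gonzalez et al., 2025), but a volume-preserving flow never meets that condition.

The *Poisson-Algebraic Parallel Scan* (PAPS) proposes to take Hamiltonians from an algebra closed under products and Poisson brackets, and to scan in the associated group. It obtains a finite description by discarding monomials of high degree. This truncation can break the Jacobi identity: at cutoff degree $3$, the truncated Jacobiator of $p,q^3,p^3$ is $18qp^2$. The question behind the proposal therefore remains: *which Poisson algebras have dynamics computable in logarithmic depth?*

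We show that, apart from algebras with too few independent functions, they are exactly the commutative ones. Commuting flows compose by adding their times, so the difficulty lies in recovering the state from the accumulated time. Action–angle coordinates do this on compact families of regular tori. They break down at the singular fibres, where orbits can separate exponentially and no general normal form is available. Our contributions are as follows.

**(1) Polynomial Rational Degree of Integrable Flows.** The flow of an analytic integrable system with compact level sets has rational approximants of polynomial degree, uniformly on compact sets of initial states (Theorem 2.2). This gives logarithmic-depth simulation and polynomial-time learning.

**(2) A Depth Dichotomy for Poisson Algebras.** Commutative algebras need only logarithmic depth, and a single nonzero bracket forces linear depth (Theorem 3.1).

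Throughout, $|\cdot|$ is the maximum norm. Unless stated otherwise, $M$ is a connected real-analytic symplectic $2n$-manifold, analytically embedded in $\mathbb R^d$. The Hamiltonian field of $g$ is $X_g$. A *Poisson algebra* $\mathcal A$ is a real vector space of analytic functions on $M$, closed under products and brackets. It is *full* if it contains a proper function and functions $F_1,\dots,F_n$ with $dF_1\wedge\dots\wedge dF_n\not\equiv0$.

**Problem Formulation: Depth of a Walk.** A *dictionary* is a tuple $\mathbf g=(g_1,\dots,g_r)$ in $\mathcal A$. An initial state $z_0$ and coefficients $c_1,\dots,c_T\in[-1,1]^r$ determine the *walk*
$$z_m=\exp(X_{c_m\cdot\mathbf g})(z_{m-1}),\qquad 1\le m\le T .$$
Constant coefficients give the trajectory of one Hamiltonian.

A *circuit* has real constants and two-input gates $+,-,\times,\div$. For compact $K\subset M$, a *$(K,T,\varepsilon)$-simulator* is a circuit with inputs $(z_0,c_1,\dots,c_T)$. Whenever $z_0,\dots,z_T$ exist and lie in $K$, it must output each $z_m$ to within $\varepsilon$, without dividing by zero.

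We take an integer $T\ge2$ and $0<\varepsilon<1$, and put
$$b=T+\log(1/\varepsilon).$$
The notation $\mathrm{poly}(b)$ means a bound $Cb^C$. Constants may depend on the system and on $K$, but never on $T$ or $\varepsilon$.

## 2 Rationalization of Hamiltonian Flows

We first fix the hypothesis space. A *regular rational map* of degree at most $D$ is a quotient $P/Q$ of polynomials of degree at most $D$, where $P$ may be vector valued and $Q>0$ everywhere. Degrees at most add under sums, products and formation of tuples, and at most multiply under composition.

**Integrable Actions.** Our approximation theorem does not use the symplectic form. We state it for the broader notion of integrability of Bogoyavlenskij (1998).

> **Definition 2.1** (Integrable action). Let $M\subset\mathbb R^d$ be any analytic submanifold, with commuting analytic vector fields $X_1,\dots,X_r$. Let $1\le k\le r$, and let $F:M\to\mathbb R^{\dim M-k}$ be analytic with $X_iF=0$ for all $i$. Let $U$ be the set where $dF$ is onto and $X_1,\dots,X_k$ are independent. Let $K\subset M$ be compact, subanalytic and invariant under all the flows, with $K\cap U$ dense in $K$. We call $\Phi(s,z)=\Phi_s(z)=\exp(\sum_is_iX_i)(z)$ an *integrable action* on $K$.

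An analytic Liouville integrable system with proper integral map $F$ is an example. Take $X_i=X_{F_i}$, and let $K$ be the closure of $\{|F|<E\}$ for any $E$.

> **Theorem 2.2** (Polynomial rational degree). *Let $\Phi$ be an integrable action on $K$. For all $T$ and $\varepsilon$ there is a regular rational map $R$ of degree $\mathrm{poly}(b)$ such that*
> $$|R(s,z)-\Phi_s(z)|\le\varepsilon\qquad\text{for all } |s|\le T\text{ and all }z\in K.$$

*Intuition.* On a regular fibre, the relation $y=\Phi_s(z)$ is an equation between quadratures. It involves an integer winding vector of size $O(T)$ and finitely many logarithms. After an exponentially small change of $z$, those logarithms have size $O(b)$.

There are only polynomially many choices for the winding vector and the integer parts of the logarithms. Each choice cuts out a piece of the graph of $\Phi$ whose complexity is independent of $T$. We extend each piece to a Lipschitz function, approximate the extensions, and take their minimum. The extension step covers the singular set without any analysis of the dynamics on it.

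## 3 Commutativity and the Parallel Scan

**The Scan.** If the dictionary commutes and $\Phi$ is its joint flow, then $z_m=\Phi_{s_m}(z_0)$ with $s_m=c_1+\dots+c_m$. The simulator computes all $s_m$ by a prefix scan, and then evaluates all $R(s_m,z_0)$ at once. A polynomial of degree $D$ in a fixed number of variables needs depth $O(\log D)$. This gives the first half of the following theorem.

> **Theorem 3.1** (Depth dichotomy). *Let $\mathcal A$ be a full Poisson algebra.*
>
> *(a) If $\mathcal A$ is commutative, then every dictionary has, for every compact $K$, $(K,T,\varepsilon)$-simulators of depth $O(\log b)$ and size $\mathrm{poly}(b)$. They use one division per output coordinate.*
>
> *(b) If $\mathcal A$ is not commutative, there are a dictionary, a compact $K$ and constants $\varepsilon,c>0$ such that, for all large $T$, every $(K,T,\varepsilon)$-simulator has depth at least $cT$. This holds even for one fixed periodic sequence of coefficients.*

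The order $\log T$ in (a) is optimal. If $K$ has interior, some $g_i$ is nonconstant and $\varepsilon$ is small, then the output for $z_T$ must depend on all $T$ coefficient vectors.

**Why does one bracket force linear depth?** Products let us approximate arbitrary smooth functions of the generators. A nonzero bracket supplies a symplectic leaf on which these functions act, and on that leaf they can produce a horseshoe. A shallow circuit cannot distinguish its exponentially many orbits.

> **Remark.** If sign gates are allowed, and hence comparisons and ReLUs, the depth in (b) is still $\Omega(\sqrt T)$. Polylogarithmic depth characterizes commutativity in that model too.

## 4 Theoretical Findings

We now address structure preservation, the need for division, and learning. All proofs are in the appendix.

**Proposition 4.1** (Derivatives and word length). *In Theorem 2.2, let $M$ be open in $\mathbb R^d$ and let $K_0\subset\operatorname{int}K$ be compact. There is a rational map $R=P/Q$ of degree $\mathrm{poly}(b)$, with integer coefficients of $\mathrm{poly}(b)$ bits, such that on $[-T,T]^r\times K_0$*
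$$Q\ge1,\qquad |R-\Phi|\le\varepsilon,\qquad|DR-D\Phi|\le\varepsilon.$$

Replacing $\varepsilon$ by $\varepsilon e^{-CT}$ changes $b$ only by a constant factor. For Hamiltonian fields we can therefore preserve the symplectic form, volume and all the integrals to within $\varepsilon$ over the whole horizon.

The result also does not depend on infinite-precision arithmetic. Iterated integer sums and products, and integer division, lie in $\mathsf{TC}^0$ (Hesse et al., 2002). On dyadic inputs of $\mathrm{poly}(b)$ bits, the flow is thus computed by nonuniform threshold circuits of constant depth and polynomial size.

**Proposition 4.2** (Division is necessary). *Let $H=p^2/2-q^2/2+q^4/4$ and $K=\{H\le1\}$. A polynomial map within $1/2$ of the time-$T$ flow on $K$ has degree at least $e^T/24$. Division-free simulators therefore need depth $\Omega(T)$.*

**Proposition 4.3** (Learning from trajectories). *In Theorem 2.2, let $D$ be the degree bound and put $W=\binom{D+r+d}{r+d}$. Let $0<\eta,\delta<1$. Draw*
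$$N\ge C\eta^{-1}\big(W\log(2/\eta)+\log(2/\delta)\big)$$
*independent points $x_i=(s_i,z_i)$ from any distribution on $[-T,T]^r\times K$, with labels satisfying $|y_i-\Phi(x_i)|\le\varepsilon$. Then the linear program*
$$Q(x_i)\ge1,\qquad|P(x_i)-y_iQ(x_i)|\le2\varepsilon Q(x_i),\qquad\deg P,\deg Q\le D,$$
*is feasible. With probability at least $1-\delta$, every solution satisfies $Q>0$ and $|P/Q-\Phi|\le3\varepsilon$ outside a set of probability at most $\eta$.*

The learner needs only the data and a degree bound. For rational data, its running time is polynomial in $b$, $1/\eta$, $\log(1/\delta)$ and the word length.

## 5 Related Work

**Parallelizing Dynamical Systems.** Kung (1976) used degree growth to show that exact nonlinear rational recurrences admit only bounded speedup. Gander & Hairer (2014) analyse parareal methods for Hamiltonian systems. Gonzalez et al. (2025) show that exponential instability makes the parallel Newton formulation exponentially ill conditioned. Theorem 3.1(a) shows that instability alone does not obstruct logarithmic depth. Our lower bound uses the standard counting of sign patterns (Warren, 1968; Goldberg & Jerrum, 1995).

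**Structure-Preserving Learning.** The walk and the Poisson-algebraic hypothesis class come from PAPS. We use none of its theorems. He (2026) learns flows by conjugation to explicitly integrable reference flows. Our theorem needs no global conjugacy.

**Singular Integrable Systems.** Bolsinov & Taimanov (2000) found an analytic flow with smooth Liouville integrals and positive topological entropy. For analytic integrals, vanishing of the entropy was proved by Chen & Jiang (2026) for geodesic flows, and by Liu, Liu & Zhang (2026) on compact regular energy levels.

Chen and Jiang's paper is the closest to ours. Hardt triviality, an endpoint equation with logarithmic coefficients and a linear winding bound are the ingredients of their polynomial count of geodesics. Steps 1 and 2 of Proposition A.4 are a version of that argument. Those works count orbits or bound entropy, and give no means of computing the flow. We add the passage to uniform rational approximation.

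**Rational Approximation.** The advantage of rational functions at a singularity goes back to Newman (1964), with sharp rates for powers due to Stahl (2003). Boullé et al. (2023) treat multivariate functions with curves of singularities. We need a bound uniform over subanalytic families, and prove it as Proposition A.3. Theorem 2.2 is an analogue, for transcendental flows, of the degree-growth test for integrable rational maps (Bellon & Viallet, 1999).

## 6 Examples

**Double Well.** The Hamiltonian of Proposition 4.2 generates a full commutative algebra. One division per output reduces its simulation depth from linear to logarithmic.

**Spin Dynamics.** On $(\mathbb S^2)^n$, with distinct constants $a_i$, consider the Gaudin Hamiltonians $\sum_{j\ne i}\mathbf S_i\cdot\mathbf S_j/(a_i-a_j)$. Together with one component of the total spin, they generate a full commutative algebra. All its walks have logarithmic depth on the entire phase space. The algebra of all polynomials in the spins needs linear depth, as does the algebra of all polynomials on $\mathbb R^{2n}$.

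**Role of the Hypotheses.** Linear functions on $\mathbb S^2$ do not commute, yet their flows can be scanned as rotation matrices. So (b) needs closure under products. A single Hamiltonian with a horseshoe generates a commutative algebra, and the count in Section A.5 shows that it needs linear depth. So (a) needs the independent functions. The same count, applied to the Bolsinov–Taimanov flow, shows that smooth integrals would not suffice.

## 7 Conclusion

A full Poisson algebra supports logarithmic-depth simulation exactly when it is commutative. In that case a prefix sum followed by one rational map suffices, whatever the singularities. These results are asymptotic in $T$ for a fixed system. We do not estimate the polynomial exponents, and we claim no practical speedup. Whether near-linear total work is possible remains open.

## A Appendix

Sections A.1–A.4 prove Theorem 2.2. Section A.5 proves the dichotomy, and Section A.6 proves the results of Section 4.

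### A.1 Subanalytic Preliminaries

*Definable* means globally subanalytic. This class contains semialgebraic sets and restrictions of analytic maps to compact subanalytic sets. It is closed under first-order definitions. We use cell decomposition, triangulation and dimension theory freely (van den Dries, 1998), together with five published facts.

**(F1)** A definable $\lambda:(0,1)\to(0,\infty)$ satisfies $\eta^c<\lambda(\eta)<\eta^{-c}$ for some $c\ge2$ and all small $\eta$ (van den Dries, 1986).

**(F2)** A definable function is given by finitely many terms, on pieces described by sign conditions on terms. Terms are built from constants, coordinates, $+$, $\times$, roots, restricted analytic functions and $\operatorname{inv}$ (van den Dries et al., 1994). Here $\operatorname{inv}(t)=1/t$ and $\operatorname{inv}(0)=0$. A restricted analytic function equals, on $[-1,1]^p$, a function analytic near that cube, and vanishes elsewhere.

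**(F3)** For a continuous definable map $F$, the image has a finite definable partition into sets $Y$ with definable homeomorphisms $h:Y\times E\to F^{-1}(Y)$ satisfying $F(h(c,\xi))=c$. Here $E$ is one fibre. This is Hardt's theorem (van den Dries, 1998, Ch. 9).

**(F4)** Let $\gamma:S\times[0,1]\to\mathbb R^d$ be bounded, definable and continuous in the second variable. Then $S$ splits into finitely many cells over which $\gamma$ is jointly continuous (van den Dries, 1998, Ch. 6, §2).

**(F5)** Let $f(x,\tau)$ be definable, and integrable over $\tau\in[0,1]$ for every $x$. Then $\int_0^1f(x,\tau)\,d\tau$ is a polynomial, with definable coefficients, in finitely many logarithms of positive definable functions of $x$. This is due to Comte, Lion and Rolin; see Cluckers & Miller (2011, Theorem 1.3).

### A.2 Rational Approximation in Definable Families

In Sections A.2–A.4, rational functions are regular and $B\ge2$. Let $\operatorname{cl}$ be the coordinatewise retraction onto $[-1,1]^p$, given by $t\mapsto(|t+1|-|t-1|)/2$.

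**Lemma A.1.** *On inputs of norm at most $e^B$, the following functions have rational approximants with error at most $e^{-B}$:*

1. *$|t|^\gamma$ for fixed $0<\gamma\le1$, with degree $\mathrm{poly}(B)$;*
2. *$g\circ\operatorname{cl}$ for fixed $g$ analytic near $[-1,1]^p$, with degree $\mathrm{poly}(B)$;*
3. *$\min(x_1,\dots,x_N)$, with degree $\mathrm{poly}(B+N)$.*

*Proof.* (1) On $[0,1]$, the function $t^{\gamma/2}$ has approximants $P/Q$ of degree $D$ and error $O(e^{-c\sqrt D})$ (Stahl, 2003). Make them regular by passing to $PQ/(Q^2+\theta)$ with $\theta>0$ small. Then substitute $t^2$ and rescale.

(2) Approximate $\operatorname{cl}$ by (1). On a slightly larger cube, $g$ is Lipschitz and has geometrically convergent polynomial approximants. Compose the two.

(3) Let $x_*$ be the minimum, let $u_i=\sum_j\max(x_i-x_j,0)$, and let $\eta=e^{-B}/(3N)$. Then $0\le x_i-x_*\le u_i$, and $u_i=0$ at a minimizer. By (1), choose rational $\tilde u_i$ within $\eta$ of $u_i$, and set $w_i=1/(\tilde u_i^2+\eta^2)$. Then
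$$\sum_iw_i\ge\frac1{2\eta^2},\qquad (x_i-x_*)w_i\le\frac{|\tilde u_i|+\eta}{\tilde u_i^2+\eta^2}\le\frac3{2\eta}.$$
So $\sum w_ix_i/\sum w_i$ is within $3N\eta$ of $x_*$. $\square$

**Lemma A.2.** *For each definable $f:\mathbb R^p\to\mathbb R$ there is a definable $\kappa:\mathbb R^p\to[1,\infty)$ with the following property. For every $B$, some rational $R$ of degree $\mathrm{poly}(B)$ satisfies $|R-f|\le e^{-B}$ on $\{\kappa\le e^B\}$, and $|R|\le e^{O(B)}$ everywhere.*

*Proof.* We have $\mathbf 1_{t\ne0}=t\operatorname{inv}(t)$ and $\mathbf 1_{t>0}=\mathbf 1_{t+|t|\ne0}$. By (F2), $f$ is therefore a single expression in the operations $+$, $\times$, $|\cdot|^\gamma$, $g\circ\operatorname{cl}$ and $\operatorname{inv}$. Let $\kappa$ be $1$ plus the sum of the absolute values of all its subexpressions.

We prove the approximation statement for each subexpression, by induction. Approximate its arguments at level $CB$, for a large constant $C$. These approximations hold on $\{\kappa\le e^{CB}\}\supset\{\kappa\le e^B\}$. Every operation except $\operatorname{inv}$ is Hölder continuous on the relevant range, with a fixed exponent and constant $e^{O(B)}$. Lemma A.1 then completes the step.

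For $\operatorname{inv}(t)$, the bound $\kappa\le e^B$ forces $t=0$ or $|t|\ge e^{-B}$. At such $t$, the function $t/(t^2+e^{-5B})$ is within $e^{-2B}$ of $\operatorname{inv}(t)$. It is $e^{5B}$-Lipschitz on $\mathbb R$, so $C=7$ suffices.

Finally, take the approximant $R$ of $f$ at level $2B$ and replace it by $R/(1+e^{-8B}R^2)$. This keeps the error below $e^{-B}$ on $\{\kappa\le e^B\}$ and gives the global bound. $\square$

**Proposition A.3.** *Let $(f_a)$ be a definable family of functions on $[-1,1]^p$. If $f_a$ has supremum norm and Lipschitz constant at most $e^B$, then it has a rational approximant of degree $\mathrm{poly}(B)$ and uniform error at most $e^{-B}$. The degree bound is independent of $a$.*

*Proof.* Extend each $f_a$ to $\mathbb R^p$ using $\operatorname{cl}$, and extend the family by zero to all parameters. Let $\kappa(a,x)$ come from Lemma A.2.

For $0<\eta<1$, let $A_\eta$ be the set of $a$ for which $f_a$ has norm and Lipschitz constant at most $1/\eta$. Let $\lambda(\eta)$ be the infimum of the numbers $\lambda\ge1$ with the following property:

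> For each $a\in A_\eta$ there are $a'\in A_\eta$ and $v_0,\dots,v_{2p}\in\mathbb R^p$ with $\|f_a-f_{a'}\|_\infty\le\eta$ and $|v_j|\le\eta^2$, such that every $x\in[-1,1]^p$ satisfies $\kappa(a',x+v_j)\le\lambda$ for at least $p+1$ indices $j$.

We claim that $\lambda(\eta)$ is finite. By Arzelà–Ascoli, finitely many $a'$ suffice for the first requirement. Fix one, and let $Z$ be the closure of the discontinuity set of $\kappa(a',\cdot)$. Then $\dim Z\le p-1$.

Consider the $(p+1)$-tuples of shifts that move a common point into $Z$. They form a definable image of $\mathbb R^p\times Z^{p+1}$, of dimension at most
$$p+(p+1)(p-1)<p(p+1).$$
For generic small $v_0,\dots,v_{2p}$, every $x$ therefore has at least $p+1$ shifts outside $Z$. The function $\kappa(a',\cdot)$ is bounded near each of these shifts. Compactness of the cube proves the claim.

The function $\lambda$ is definable, so (F1) gives $\lambda(\eta)<\eta^{-c}$ for $\eta\le\eta_0$. Take $\eta=\min(\eta_0,e^{-B}/4)$, and choose $a'$ and $v_j$ for the given $a$. Let $R$ be the approximant of Lemma A.2 at level $c\log(1/\eta)=O(B)$.

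For each $x$, at least $p+1$ of the $2p+1$ numbers $R(a',x+v_j)$ are within $3\eta$ of $f_a(x)$. Hence so is their median. All these numbers are bounded by $e^{O(B)}$, and the median is a fixed composition of minima and maxima. Approximate it to within $\eta$ by Lemma A.1. $\square$

### A.3 Covering the Graph of the Flow

The map $\Phi$ is analytic near $[-1,1]^r\times K$, so it is definable and Lipschitz on that set. By the group law, it is $L$-Lipschitz on $[-T,T]^r\times K$, where $L=e^{c_0T}$.

**Proposition A.4.** *There is a definable family of sets $\Gamma_a\subset\mathbb R^r\times K\times K$ with the following property. Whenever $B\ge T$, there is a set $I$ of $\mathrm{poly}(B)$ parameters such that:*

1. *if $a\in I$ and $(s,z,y)\in\Gamma_a$, then $|s|\le T$ and $y=\Phi_s(z)$;*
2. *if $|s|\le T$ and $z\in K$, then $(s,z',\Phi_s(z'))\in\Gamma_a$ for some $a\in I$ and some $z'\in K$ with $|z'-z|\le e^{-B}$.*

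*Proof.* **Step 1: Quadratures.** The flows preserve $F$ and the fields, so $K\cap U$ is invariant. Each $N_c=U\cap F^{-1}(c)$ is a $k$-manifold with commuting frame $X_1,\dots,X_k$. The dual $\mathbb R^k$-valued form $\alpha$ is closed on $N_c$. It is definable over $K\cap U$, since $\alpha(v)=(G^\top G)^{-1}G^\top v$ for the matrix $G=(X_1,\dots,X_k)$.

Let $\nu(z)$ be the matrix with columns $\alpha(X_1),\dots,\alpha(X_r)$. All the fields commute, so $\nu$ is locally constant on $N_c$. Therefore $\Phi_s(z)=\Phi_{(\nu(z)s,0)}(z)$.

A continuous definable path $\gamma$ in $K\cap N_c$ is piecewise $C^1$, of finite length and with compact image. So $\alpha$ is integrable along it, and
$$\gamma(1)=\Phi_{(\int_\gamma\alpha,\,0)}(\gamma(0)).\tag{1}$$
Indeed, if $u(\tau)=\int_0^\tau\alpha(\dot\gamma)$, the continuous path $\Phi_{(-u(\tau),0)}(\gamma(\tau))$ has zero derivative off a finite set.

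Apply (F3) to $F|_{K\cap U}$ and split the model fibres into components. This partitions $K\cap U$ into finitely many invariant sets $V=h(Y\times E)$ with $E$ connected. Fix one, and let $\xi(z)$ be the $E$-coordinate of $z\in V$. Using a triangulation of $E$, choose a definable family of paths $\pi_\xi$ from a base point to each $\xi\in E$. Put
$$A(z)=\int_{h(F(z),\,\pi_{\xi(z)})}\alpha .$$

**Step 2: Winding.** For $|s|\le1$ and $z\in V$, form a based loop in $E$. Follow $\pi_{\xi(z)}$, then $\tau\mapsto\xi(\Phi_{\tau s}z)$, then the reverse of $\pi_{\xi(\Phi_sz)}$. These loops form a bounded definable family. Cells are path connected, so by (F4) the loops lie in finitely many homotopy classes.

Choose representatives $\sigma_1,\dots,\sigma_q$ from the family, and put $\omega_j(z)=\int_{h(F(z),\sigma_j)}\alpha$. Since $\alpha$ is closed, for $|s|\le1$ the quantity $A(z)+\nu(z)s-A(\Phi_sz)$ equals some $\omega_j(z)$.

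For $|s|\le T$, add this identity over $T$ steps of size $s/T$. The functions $\nu$ and $\omega_j$ are constant along orbits. Hence $y=\Phi_s(z)$ satisfies
$$F(y)=F(z),\qquad A(z)+\nu(z)s-A(y)=\sum_j\mu_j\omega_j(z)\tag{2}$$
for some $\mu\in\{0,\dots,T\}^q$.

Conversely, let $z,y\in V$ satisfy (2) for an integer vector $\mu$. Travel from $z$ to the base point of its fibre, then $\mu_j$ times around the image of each $\sigma_j$, and then to $y$. The integral of $\alpha$ along this path is
$$-A(z)+\sum_j\mu_j\omega_j(z)+A(y)=\nu(z)s.$$
By (1), $y=\Phi_s(z)$.

**Step 3: Freezing the logarithms.** By (F5), $A$ and the $\omega_j$ are polynomials with definable coefficients in $\log u_1,\dots,\log u_l$, for positive definable functions $u_i$ on $V$.

Introduce parameters $\ell\in\mathbb R^l$ and $\lambda\in(0,\infty)^l$. Restrict to points with $1\le u_i(z)/\lambda_i\le e$ for all $i$, and in (2) replace $\log u_i(z)$ by
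$$\ell_i+\log\big(u_i(z)/\lambda_i\big).$$
Do the same at $y$, with parameters $\ell',\lambda'$. Let $\Gamma_a$ be the set of solutions $(s,z,y)$ with $|s|\le T$ and $z,y\in V$, where $a=(V,T,\mu,\ell,\lambda,\ell',\lambda')$.

The logarithm is now used only on $[1,e]$, and $V$ takes finitely many values. So the family is definable when the other parameters range independently over the reals.

Let $I$ consist of the parameters with $\mu\in\{0,\dots,T\}^q$, with $\ell,\ell'$ integer vectors of norm at most $C_1B$, and with $\lambda_i=e^{\ell_i}$ and $\lambda_i'=e^{\ell_i'}$. Then $|I|\le\mathrm{poly}(B)$. For these parameters the substitution is an identity, so Step 2 gives assertion 1.

**Step 4: Moving both endpoints.** On each $V$ put $u=\max_i\max(u_i,1/u_i)$, taking $u=1$ if there are no logarithms. Set $u=\infty$ on $K\setminus U$. For assertion 2, with $C_1$ large, it suffices to find $z'$ within $e^{-B}$ of $z$ such that $u(z')$ and $u(\Phi_sz')$ are at most $e^{O(B)}$.

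The set $K\cap U$ is relatively open and dense in $K$. By cell decomposition, $u$ is finite and continuous on a relatively open dense subset of $K$. By compactness, each $\delta\in(0,1)$ therefore has some $\rho\in(0,\delta]$ with the following property:

> Every point of $K$ is within $\delta$ of some $w\in K$ such that $u\le1/\rho$ at all points of $K$ within $\rho$ of $w$.

The supremum of these $\rho$ is definable in $\delta$. By (F1), we may take $\rho=\delta^c$ when $\delta\le\delta_0$.

Apply the property at $z$ with $\delta_1=\min(\delta_0,e^{-B}/2)$, obtaining $w$. Apply it again at $\Phi_s(w)$ with $\delta_2=\delta_1^c/L$. This gives $y'\in K$ with $|y'-\Phi_s(w)|\le\delta_2$ and $u(y')\le\delta_2^{-c}$.

The point $z'=\Phi_{-s}(y')$ is within $\delta_1^c$ of $w$. Hence $u(z')\le\delta_1^{-c}$ and $|z'-z|\le e^{-B}$. Since $L\le e^{c_0B}$, both bounds on $u$ are $e^{O(B)}$. $\square$

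### A.4 Polynomial Rational Degree

*Proof of Theorem 2.2.* Choose $B=O(b)$ with $B\ge T$ and $2Le^{-B}\le\varepsilon/3$, and take $I$ from Proposition A.4. Let $\rho_0=\max_K|z|$, write $x=(s,z)$, and fix a coordinate $i$. Following McShane's extension formula, define
$$f_{a,L}(x)=\min\Big(\rho_0,\ \inf_{(x',y)\in\Gamma_a}\big(y_i+L|x-x'|\big)\Big),$$
where an empty infimum is $+\infty$. This family is definable in $(a,L,x)$. Each member is $L$-Lipschitz and bounded by $\rho_0$ in absolute value.

Let $x\in[-T,T]^r\times K$. Assertion 1 and the Lipschitz bound on $\Phi$ give $f_{a,L}(x)\ge\Phi_i(x)$ for every $a\in I$. Assertion 2 gives some $a\in I$ with $f_{a,L}(x)\le\Phi_i(x)+2Le^{-B}$. Thus
$$\Big|\min_{a\in I}f_{a,L}(x)-\Phi_i(x)\Big|\le\varepsilon/3 .$$

Rescale the cube $|x|\le T+\rho_0$ to the unit cube, treating the scale as one more parameter. The Lipschitz constants remain $e^{O(b)}$. Proposition A.3 approximates each $f_{a,L}$ to within $\varepsilon/3$ with degree $\mathrm{poly}(b)$.

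Compose these $\mathrm{poly}(b)$ approximants with an $\varepsilon/3$-approximant of the minimum, from Lemma A.1. The result has degree $\mathrm{poly}(b)$ and error at most $\varepsilon$. Finally, put the $d$ coordinates over a common denominator. $\square$

### A.5 The Depth Dichotomy

*Proof of Theorem 3.1(a).* Let $H\in\mathcal A$ be proper, and let $F_1,\dots,F_n\in\mathcal A$ be independent at some point. By analyticity they are independent on a dense open set.

Enlarge $K$ to the closure of $\{|H|<E\}$ for large $E$. This set is compact and subanalytic. It is invariant under every Hamiltonian field of $\mathcal A$, because these fields preserve $H$. The fields $X_{F_1},\dots,X_{F_n},X_{g_1},\dots,X_{g_r}$ then satisfy Definition 2.1 with $k=n$.

Apply Theorem 2.2 and set the first $n$ time variables to zero. The prefix sums $s_m$ cost depth $O(\log T)$ and size $O(T)$. Each $R(s_m,z_0)$ costs depth $O(\log b)$ and size $\mathrm{poly}(b)$: form the monomials by balanced products, add them by balanced sums, and divide. $\square$

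*Proof of Theorem 3.1(b).* **Step 1: A local quotient.** Choose $f_1,\dots,f_\rho\in\mathcal A$ with $df_1\wedge\dots\wedge df_\rho\not\equiv0$ and $\rho$ maximal. Where these differentials are independent, they span $dg$ for every $g\in\mathcal A$. Since $\mathcal A$ is not commutative, the matrix $(\{f_i,f_j\})$ is not identically zero.

Pick a point where $f=(f_1,\dots,f_\rho)$ is a submersion and this matrix has maximal rank. It has a connected neighbourhood $V$ on which the rank is constant and $f$ is a submersion, with connected fibres, onto an open box $Y$. On $V$, each $g\in\mathcal A$ equals $\hat g\circ f$ for some $\hat g$ analytic on $Y$. By the identity theorem, this equality holds on the whole component $\widetilde V$ of $f^{-1}(Y)$ that contains $V$.

The brackets $\{f_i,f_j\}$ thus define a Poisson structure of constant positive rank on $Y$, and $f:\widetilde V\to Y$ is a Poisson map. This map is proper. Indeed, the preimage of a compact set is closed in $M$, and the proper function $H=\hat H\circ f$ is bounded on it.

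**Step 2: A horseshoe.** Let $\Delta$ be a small Darboux ball in a symplectic leaf of $Y$. Some compactly supported Hamiltonian isotopy of $\Delta$ has a hyperbolic horseshoe at time one. To obtain it, take a product of area-preserving Smale horseshoes, shrink it by a dilation, and cut off the Hamiltonian. Let $\Delta'\subset\Delta$ be a compact neighbourhood of the support.

Freeze the Hamiltonian on $r$ equal short time intervals, and multiply each frozen function by $1/r$. Extend these functions to $Y$. Approximate them in $C^2$ near $\Delta'$ by polynomials $P_1,\dots,P_r$, and drop the constant terms. On the leaf, the composition $\psi$ of their time-one maps can be made arbitrarily $C^1$-close to the original map.

Hyperbolic sets persist under $C^1$-small perturbations (Katok & Hasselblatt, 1995). So $\psi$ has a horseshoe whose trajectories remain in $\Delta'$ at all intermediate times.

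Put $g_i=P_i\circ f\in\mathcal A$ and $K=\widetilde V\cap f^{-1}(\Delta')$. Let $c_m$ cycle through the unit vectors. Walks starting in $K$ over the horseshoe project to its trajectories, so they exist forever and stay in the compact set $K$.

The horseshoe has positive entropy, and $f$ is uniformly continuous on $K$. Hence there are $\chi,\varepsilon>0$ such that, for all large $T$, at least $e^{\chi T}$ of these walks are pairwise $4\varepsilon$-separated at some step in $\{1,\dots,T\}$.

**Step 3: Counting.** Consider a simulator of depth $D$ with these coefficients fixed. Each output coordinate is a quotient $P/Q$ of polynomials in $z_0$ of degree at most $2^D$. The denominator is nonzero at the chosen initial states.

Form the polynomials $Q(P-\theta Q)$, for every output coordinate and every $\theta\in\varepsilon\mathbb Z$ with $|\theta|\le\max_K|z|+\varepsilon$. There are $O(T)$ of them. Any two chosen initial states have outputs differing by at least $2\varepsilon$ somewhere, so they give different sign vectors.

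A list of $N\ge1$ polynomials of degree at most $D'\ge1$ in $d$ variables has at most $(CND')^d$ sign vectors (Warren, 1968; Pollack & Roy, 1993). Therefore
$$e^{\chi T}\le(CT2^D)^d,$$
and $D\ge cT$ for large $T$. $\square$

*Proof of the remark on sign gates.* At most $O(T2^D)$ gates feed the outputs. Fix the values of the sign gates in the first $j$ layers. The inputs to layer $j+1$ are then rational functions of degree at most $2^D$. Each layer thus multiplies the number of sign histories by at most $(CT4^D)^d$. Including the output tests gives $e^{\chi T}\le(CT4^D)^{d(D+1)}$, so $D=\Omega(\sqrt T)$. $\square$

### A.6 Symplecticity, Division and Generalization

*Proof of Proposition 4.1.* Put $p=r+d$, $\Omega=[-T,T]^r\times K_0$ and $h=e^{-\beta b}$, where $\beta$ is a large constant. The $4h$-neighbourhood of $\Omega$ lies in $\Omega'=[-T-1,T+1]^r\times K$. By Grönwall's inequality, the first two derivatives of $\Phi$ on $\Omega'$ are bounded by some $\Lambda=e^{O(T)}$.

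Let $R_0$ be an approximant from Theorem 2.2 with error $h^2$ on $\Omega'$. Let $J$ be its matrix of forward difference quotients with step $h$. Then $|J-D\Phi|\le Ch\Lambda$ within $2h$ of $\Omega$. Let $Q_0>0$ be a common denominator of $R_0$ and $J$. Let $N\ge2$ bound the degrees of $Q_0$, $Q_0R_0$ and $Q_0J$, with $N\le C(\beta b)^C$.

For $u$ uniformly distributed on $[-h,h]^p$, define the polynomials
$$Q(x)=\mathbb E\,Q_0(x+u),\qquad P(x)=\mathbb E\big[Q_0(x+u)\big(R_0(x+u)-J(x+u)u\big)\big].$$
By Taylor's theorem, $|P/Q-\Phi|\le Ch^2\Lambda$ within $h$ of $\Omega$.

Fix $x\in\Omega$, and let $S$ be the maximum of $Q_0$ on $x+[-h,h]^p$. By Markov's inequality for polynomials, $Q_0\ge S/2$ on a fraction at least $(4pN^2)^{-p}$ of this cube. Hence
$$S\le CN^{2p}Q(x).\tag{3}$$
Chebyshev's growth bound gives $Q_0\le CS$ on the cube dilated by $1+N^{-2}$. Thus $Q\le CN^{2p}Q(x)$ within $h/N^2$ of $x$.

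Let $\Theta$ be the first-order Taylor polynomial of $\Phi$ at $x$, and put $G=P-\Theta Q$. Within $h/N^2$ of $x$ we have $|G|\le Ch^2\Lambda N^{2p}Q(x)$. Markov's inequality gives
$$|DG(x)|\le Ch\Lambda N^{2p+4}Q(x),\qquad|DQ(x)|\le Ch^{-1}N^{2p+4}Q(x).$$
Also $|G(x)|\le Ch^2\Lambda Q(x)$. The quotient rule, applied to $G/Q$, now yields
$$|D(P/Q)(x)-D\Phi(x)|\le Ch\Lambda N^{2p+4}.$$
For large $\beta$, both the value error and the derivative error are at most $\varepsilon/2$.

To bound the word length, normalize the largest coefficient of $Q_0$ to have modulus $1$. Consider any cube $x+[-h,h]^p$ with $x\in\Omega$. Lagrange interpolation on a grid of spacing $h/N$ bounds the coefficients of a polynomial of degree $N$ by $e^{\mathrm{poly}(b)}$ times its maximum modulus on this cube.

Together with (3), this gives $Q\ge e^{-\mathrm{poly}(b)}$ on $\Omega$. On such a cube we also have $|P|\le CQ\le e^{\mathrm{poly}(b)}$, so the coefficients of $P$ and $Q$ are at most $e^{\mathrm{poly}(b)}$. Multiply both by a sufficiently large $2^{\mathrm{poly}(b)}$ and round the coefficients to integers. On $\Omega$, the denominator is now at least $1$, and the quotient and its derivative change by at most $\varepsilon/2$. $\square$

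*Proof of Proposition 4.2.* The origin is fixed, and $q(t)=\sqrt2\operatorname{sech}t$ is a solution. The point $z=(q(-T),\dot q(-T))$ has $|z|\le2\sqrt2e^{-T}<1/2$ and reaches $q=\sqrt2$ at time $T$.

Let $P$, of degree $D$, be the first coordinate of the approximant. Then $P(z)-P(0)\ge\sqrt2-1$, and $|P|\le3$ on $[-1,1]^2\subset K$. Apply Bernstein's inequality to $\tau\mapsto P(\tau z/|z|)$. It bounds the derivative by $2\sqrt3D$ for $|\tau|\le1/2$. Thus $\sqrt2-1\le4\sqrt6\,De^{-T}$, which gives $D\ge e^T/24$. A division-free circuit of depth $j$ computes polynomials of degree at most $2^j$. $\square$

*Proof of Proposition 4.3.* Take the approximant of Theorem 2.2, and scale its numerator and denominator so that $Q(x_i)\ge1$ for all $i$. This is a feasible point.

For any $(P,Q)$, the failure set is the union of the $2d+1$ sets
$$\{Q\le0\},\qquad\{\pm(P_j-\Phi_jQ)-3\varepsilon Q>0\}\quad(1\le j\le d).$$
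Each is a sign condition on a member of a fixed vector space of functions of dimension at most $2W$. The failure sets therefore form a class of VC dimension $O(W)$.

By the $\eta$-net theorem (Blumer et al., 1989), with probability at least $1-\delta$ the sample meets every failure set of probability greater than $\eta$. The failure set of a feasible pair contains no sample point, so its probability is at most $\eta$. $\square$
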